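# How many samples are needed to certify a classifier: the exact high-confidence constant, and when attaining it requires interpolation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** A sequential study should stop as soon as it can deliver a classifier whose error is below $\varepsilon$ with confidence $1-\alpha$, whatever the distribution of the data. The usual evidence is a count of mistakes on new patients. One might expect that nothing is faster than counting the mistakes of the Bayes classifier.

**Results:** We consider two classes, $\varepsilon<1/2$, and a fixed distribution that has Bayes error below $\varepsilon$ and a specified feature with a density. As $\alpha\to0$, the smallest expected sample size is asymptotic to $\log(1/\alpha)/I$ for an explicit number $I$. One procedure, valid for all distributions at every $\alpha$, attains it without knowing the distribution. To first order this is also the cost of testing that a good classifier exists. It can be smaller, by an arbitrarily large factor, than the cost of verifying a Bayes classifier supplied in advance. When it is smaller, no fixed class of finite VC dimension attains it. If the classes overlap on a region of positive probability at most $\varepsilon/(1-\varepsilon)$, every procedure attaining it must fit all but a vanishing fraction of its training labels, noise included. In that case we also find the limiting error of the delivered classifier and its shortest possible description length.

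## 1 INTRODUCTION

Fu *et al.* (2005) proposed recruiting patients one at a time, classifying each with the current classifier, and stopping once the record of mistakes indicates an error below a threshold. Their aim was to use as few patients as possible. Their confidence statement is asymptotic, concerns a non-random sample size, and assumes that the conditional errors decrease. They did not determine how few patients can suffice.

We answer that question to first order at high confidence, over all stopping rules and all ways of constructing the classifier. Counting mistakes is also the basis of sequential PAC learning (Schuurmans and Greiner, 1995), progressive validation (Blum *et al.*, 1999) and the exact test-set bound (Langford, 2005). For a given classifier with error $\pi<\varepsilon$, the optimal test needs about $\log(1/\alpha)/\mathrm{kl}(\pi,\varepsilon)$ observations, where kl is the Bernoulli relative entropy. This suggests that one should learn the Bayes classifier and then test it. That strategy is often suboptimal. An optimal procedure can be forced to return a classifier that is less accurate than the Bayes classifier, has a long description, and memorizes noisy labels.

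The closest optimality results concern a hypothesis fixed in advance. Relative entropy determines the sample size of tests of power one (Robbins and Siegmund, 1974; Agrawal and Ramdas, 2025) and of the certification of a given policy (Wang, 2026). Degenne and Koolen (2019) let the procedure choose among finitely many correct answers. Here it chooses among all classifiers, and Theorem 3 shows that no fixed finite list suffices in general. Learned predictors have been used for sequential two-sample testing (Podkopaev and Ramdas, 2023; Ramdas, 2026), where no classifier has to be certified.

Several of our tools are known:

- The multiplicative scores are those of testing by betting (Waudby-Smith and Ramdas, 2024). Their duality with relative entropy appears in Honda and Takemura (2010) and Larsson *et al.* (2025).
- Certifying one draw from a posterior is the idea of Blanchard and Fleuret (2007) and Catoni (2007). Jang *et al.* (2023) combine posteriors with betting.
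- The clipping in our formula resembles Huber's (1965) censored likelihood ratio.
- Averaging over tied decisions is known to shorten confidence intervals for treatment rules (Shi *et al.*, 2020).

Memorization has been shown necessary for accuracy in long-tailed or high-dimensional problems (Feldman, 2020; Brown *et al.*, 2021; Cheng *et al.*, 2022). Here it is necessary for certification, already for a fixed distribution on the real line, where accuracy does not require it.

## 2 A STOPPING RULE WITH AN EXACT GUARANTEE

Let $Z_i=(X_i,Y_i)$ be independent with law $P$ on $\mathbb R^d\times\{0,1\}$. Write
$$\eta(x)=P(Y=1\mid X=x),\qquad \xi=\min(\eta,1-\eta),\qquad y^*=1\{\eta\ge 1/2\}.$$
For $f:\mathbb R^d\to[0,1]$ put $f(1|x)=f(x)$, $f(0|x)=1-f(x)$ and $\pi_P(f)=E|f(X)-Y|$. A *classifier* is such a function with values in $\{0,1\}$. The Bayes error is $\pi^*=E\xi(X)$. Fix $0<\varepsilon<1/2$ and put $L=\log(1/\alpha)$. Logarithms are natural and all maps are measurable.

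A *procedure* consists of a stopping time $N$ and a classifier $\hat C$ computed from $Z_1,\dots,Z_N$. Both may use auxiliary random numbers, but once delivered, $\hat C$ is an ordinary deterministic classifier. The procedure is *valid* if
$$Q\{N<\infty,\ \pi_Q(\hat C)\ge\varepsilon\}\le\alpha\quad\text{for every law } Q \text{ on } \mathbb R^d\times\{0,1\}.\tag{1}$$

For $0\le t\le1/2$ define
$$c_t=(1-\varepsilon)(1-t)+\varepsilon t\ \ge\ 1/2 .$$
Our procedure starts from a list of *candidates* $(t_k,f_k)$, with $0<t_k<1/2$ and $f_k:\mathbb R^d\to[0,1]$, and positive weights $\nu_k$ summing to one. Candidate $k$ may be produced by any learning rule from the first $n_k$ observations, where $n_k\ge0$ is fixed. It represents the probability estimate $p_k=t_k+(1-2t_k)f_k$.

For $j\ge1$, cut the feature space into slabs of width $2^{-j}$ along the first coordinate $x_1$. Attach independent uniform variables $U=(U_l)_{l\in\mathbb Z}$ to the slabs, and set
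$$C_{k,j,U}(x)=1\{U_{\lfloor 2^jx_1\rfloor}<f_k(x)\}.$$
The *prior* gives $(k,j)$ probability $\nu_k/\{j(j+1)\}$, with $U$ independent. The procedure is as follows.

1. At time $n_k$, give each triple $(k,j,U)$ the score 1.
2. For each later patient, multiply this score by $(1-t_k)/c_{t_k}$ if $C_{k,j,U}$ is correct, and by $t_k/c_{t_k}$ otherwise.
3. Let $W_n$ be the prior integral of the scores at time $n$, over the triples with $n_k\le n$.
4. Stop at the first time $N$ with $W_N\ge1/\alpha$.
5. Draw one triple with probability proportional to prior times score, and deliver its classifier.

When the patients fall in distinct slabs, the average score of candidate $k$ is $\prod_i p_k(Y_i|X_i)/c_{t_k}$. The rule therefore accumulates the likelihood of the new labels in place of an error count.

**THEOREM 1.**

(a) *The procedure is valid for every list of candidates and every $0<\alpha<1$.*

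(b) *Suppose that the first feature has a density bounded by $D$. Condition on the first $n_k$ observations, and let $g$ and $v$ be the mean and variance of $\log\{p_k(Y|X)/c_{t_k}\}$. If $\beta>0$ and the positive integers $m,j$ satisfy*
$$2^j\ge Dm^2/\beta,\qquad mg\ \ge\ \log\frac{j(j+1)}{\alpha\nu_k}+\sqrt{mv/\beta},$$
*then $N\le n_k+m$ with conditional probability at least $1-2\beta$.*

Neither monotonicity nor stability of the learning rule is assumed. All proofs are in the Appendix.

## 3 THE OPTIMAL SAMPLE SIZE AT HIGH CONFIDENCE

From now on $P$ is fixed, and limits are taken as $\alpha\to0$. We use two assumptions.

- **(A1)** $\pi^*<\varepsilon$. This is in force throughout.
- **(A2)** The first feature has a Lebesgue density. This is needed only for attainability.

Let $\eta_t=\min\{\max(\eta,t),1-t\}$ and define
$$I=\max_{0\le t\le1/2}\ E\log\frac{\eta_t(Y|X)}{c_t}.\tag{2}$$
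A maximizer $\tau$ is found as follows. Let $\omega=P\{\xi(X)>0\}$ be the probability of the region where the classes overlap. For $0<t\le1/2$ put
$$a(t)=E\min\Big(\frac{\xi}{t},1\Big),\qquad b(t)=E\max\Big(\frac{1-\xi}{1-t},1\Big).$$
If $\omega>\varepsilon/(1-\varepsilon)$, then $\tau$ is the unique root in $(0,1/2)$ of $a(t)/b(t)=\varepsilon/(1-\varepsilon)$. Otherwise $\tau=0$, and (2) becomes
$$I=\log\frac1{1-\varepsilon}-H,\qquad H=-E\log\eta(Y|X),\tag{3}$$
where $H$ is the conditional entropy of the label.

The *universal list* has $n_k=0$ and enumerates all pairs $(t,f)$ in which $t$ is rational and $f$ is a rational-valued step function built from finitely many rational boxes. It does not depend on $P$.

**THEOREM 2.** *We have*
$$I=\min\{\mathrm{KL}(P\|Q):\ Q\text{ has Bayes error at least }\varepsilon\}>0.$$

(a) *Every valid procedure satisfies $E_PN\ge L/I$. For every family of valid procedures indexed by $\alpha$ and every $\delta>0$,*
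$$P\{N\le(1-\delta)L/I\}\to0.$$
*Both bounds also hold for any stopping time such that $Q(N<\infty)\le\alpha$ whenever $Q$ has Bayes error at least $\varepsilon$.*

(b) *Under (A2), the procedure of Section 2 with the universal list satisfies $N/L\to1/I$ in probability and $E_PN/L\to1/I$.*

**REMARKS**

1. The lower bounds apply even to procedures designed with knowledge of $P$, provided that they satisfy (1).
2. By the last sentence of (a), delivering the classifier costs nothing more, to first order, than establishing its existence.
3. Candidates trained by any other rule can be added to the universal list without affecting (b). Theorem 1(b) describes their contribution at a fixed $\alpha$.

## 4 WHAT AN OPTIMAL PROCEDURE MUST DELIVER

Call a family of valid procedures *efficient* at $P$ if $N/L\to1/I$ in probability. Define the band
$$\mathcal B=\{x:\tau<\eta(x)<1-\tau\}.$$

Call the family *regular* at $P$ if, for each $\delta>0$, there are non-random sets of $e^{o(L)}$ classifiers such that, with probability tending to one, $\hat C$ agrees with one of them outside a set of $P_X$-probability at most $\delta$. This includes procedures whose output converges in probability to a fixed classifier. It also includes those whose output lies in a fixed class of finite VC dimension, since such a class has finite covering numbers (Haussler, 1995).

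**THEOREM 3.** *Suppose that $\pi^*>0$.*

(a) *We have $I\ge\mathrm{kl}(\pi^*,\varepsilon)$, with strict inequality if and only if $P_X(\mathcal B)>0$.*

(b) *A valid procedure that always delivers the same classifier has $E_PN\ge L/\mathrm{kl}(\pi^*,\varepsilon)$. Every regular family of valid procedures satisfies, for each $\delta>0$,*
$$P\{N\le(1-\delta)L/\mathrm{kl}(\pi^*,\varepsilon)\}\to0 .$$

Thus, when the band has positive probability, no regular family is efficient. The next theorem describes the efficient ones. Put
$$f^*=\frac{\eta_\tau-\tau}{1-2\tau},$$
and let $\hat\pi$ be the fraction of $Z_1,\dots,Z_N$ that $\hat C$ misclassifies.

**THEOREM 4.** *Every family that is efficient at $P$ has the following properties.*

(a) *If $P_X(\mathcal B)>0$, then $\pi_P(\hat C)\to\pi_P(f^*)$ in probability. This limit exceeds $\pi^*$ unless $\eta=1/2$ almost surely on $\mathcal B$.*

(b) *For every $\gamma>e\tau/c_\tau$, we have $P(\hat\pi\ge\gamma)\to0$.*

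*In particular, if $0<\omega\le\varepsilon/(1-\varepsilon)$, then in probability*
$$\hat\pi\to0,\qquad \pi_P(\hat C)\to2E\{\eta(1-\eta)\}.$$

The last limit is the large-sample error of the nearest-neighbor rule (Cover and Hart, 1967).

The reason for (b) is that a misclassified training case might represent a group of identical future cases. A valid procedure must guard against this possibility, and each training error gives it another way to occur. The proof therefore uses (1) for laws $Q$ with atoms.

When the overlap is small, the amount that must be memorized can be determined exactly.

**THEOREM 5.** *Suppose that $0<\omega\le\varepsilon/(1-\varepsilon)$. Consider procedures whose output belongs to a list of $M_\alpha$ classifiers chosen, possibly at random, independently of the data.*

(a) *Efficiency at $P$ requires $\liminf\,(\log M_\alpha)/L\ge H/I$.*

(b) *For each $\rho>0$ there is a valid family with $\log M_\alpha\le\rho L$ that is efficient at every such $P$ satisfying (A2) and $H/I<\rho$.*

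The shortest description of an efficiently certified classifier thus has length $NH$ to first order, the length needed to encode the training labels given the features. In Occam bounds (Blumer *et al.*, 1987), a longer description raises the sufficient sample size. Here a short description raises the necessary one.

## 5 APPLICATION TO SIMPLE MODELS

### 5.1 Example 1: overlapping uniform classes

Take equally likely classes, uniform on $[0,1]$ and on $[1-\omega,2-\omega]$. Then $\pi^*=\omega/2$ and $H=\omega\log2$. Table 1 evaluates (3).

**Table 1.** Exact lower bounds on the expected sample size at $\alpha=0.05$. The ratio of the two bounds does not depend on $\alpha$.

| Bayes error | $\varepsilon$ | Any procedure, $L/I$ | Fixed classifier, $L/\mathrm{kl}(\pi^*,\varepsilon)$ | Ratio |
|---|---|---|---|---|
| 0.05 | 0.10 | 83.1 | 179.3 | 2.16 |
| 0.10 | 0.20 | 35.4 | 81.6 | 2.30 |
| 0.20 | 0.30 | 37.7 | 116.4 | 3.09 |
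| 0.40 | 0.45 | 69.2 | 588.1 | 8.50 |

### 5.2 Example 2: an unbounded gain

In Example 1 take $\omega=1-s$ and $\varepsilon=1/2-s/4$, with $0<s<1$. Then $\tau=0$ and
$$I=s\log2-\log(1+s/2)\ge0.19\,s,\qquad \mathrm{kl}(\pi^*,\varepsilon)\le\frac{(\varepsilon-\pi^*)^2}{\varepsilon(1-\varepsilon)}\le\frac{s^2}3 .$$
The ratio $I/\mathrm{kl}(\pi^*,\varepsilon)$ is therefore unbounded as $s\to0$.

The gain is also present at fixed $\alpha$ when the model is supplied. For the single candidate $f=\eta$, $t=1/20$, Theorem 1(b) applies with $D=1$, $g\ge0.19\,s$ and $v\le s/2$. For fixed $\alpha$ and $\beta$, the procedure stops within $O\{s^{-1}\log\log(1/s)\}$ patients with probability at least $1-2\beta$. Verifying any fixed classifier takes at least $3L/s^2$ patients on average.

### 5.3 Example 3: Gaussian classes

Fu *et al.* (2005) simulated the classes $N(0,1)$ and $N(\Delta,1)$, which we take to be equally likely. The band has positive probability for every $\Delta>0$ and every $\varepsilon\in(\pi^*,1/2)$. Hence no valid stopping rule makes linear discriminant analysis efficient, and no family whose error converges to the Bayes error is efficient.

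For fixed $\varepsilon$ and large $\Delta$, efficiency also forces overfitting. The log odds under class 1 are $N(\Delta^2/2,\Delta^2)$, and symmetrically under class 0. Therefore $a(e^{-\Delta^2/4})\to0$ as $\Delta\to\infty$, and eventually $\tau<e^{-\Delta^2/4}$. By Theorem 4(b), the training error of an efficient family is then below $6e^{-\Delta^2/4}$ with probability tending to one as $\alpha\to0$. The Bayes error is much larger, namely $\Phi(-\Delta/2)=e^{-\Delta^2/8+o(\Delta^2)}$.

## 6 CONCLUSION

Under (A1) and (A2), the number of samples needed to build a classifier with certified error below $\varepsilon$ is asymptotic to $\log(1/\alpha)/I$. Whenever the band has positive probability, this is strictly less than what is needed to verify the Bayes classifier. Theorems 3–5 identify what the saving costs in regularity, accuracy and memorization.

The optimality statements are first-order results for a fixed distribution as $\alpha\to0$. They do not cover a dimension growing with $\log(1/\alpha)$, where the cost of learning may dominate. The universal list is a theoretical device, and we have not tested the procedure on patient data. The exact description length needed when $\tau>0$ remains open.

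## REFERENCES

Agrawal,S. and Ramdas,A. (2025) On stopping times of power-one sequential tests: tight lower and upper bounds. Preprint.

Blanchard,G. and Fleuret,F. (2007) Occam's hammer. *Proc. COLT*.

Blum,A., Kalai,A. and Langford,J. (1999) Beating the hold-out: bounds for K-fold and progressive cross-validation. *Proc. COLT*.

Blumer,A., Ehrenfeucht,A., Haussler,D. and Warmuth,M.K. (1987) Occam's razor. *Inform. Process. Lett.*, **24**, 377–380.

Brown,G., Bun,M., Feldman,V., Smith,A. and Talwar,K. (2021) When is memorization of irrelevant training data necessary for high-accuracy learning? *Proc. STOC*.

Catoni,O. (2007) *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics.

Cheng,C., Duchi,J. and Kuditipudi,R. (2022) Memorize to generalize: on the necessity of interpolation in high dimensional linear regression. *Proc. COLT*.

Cover,T.M. and Hart,P.E. (1967) Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory*, **13**, 21–27.

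Degenne,R. and Koolen,W.M. (2019) Pure exploration with multiple correct answers. *Proc. NeurIPS*.

Feldman,V. (2020) Does learning require memorization? A short tale about a long tail. *Proc. STOC*.

Fu,W.J., Dougherty,E.R., Mallick,B. and Carroll,R.J. (2005) How many samples are needed to build a classifier: a general sequential approach. *Bioinformatics*, **21**, 63–70.

Haussler,D. (1995) Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, **69**, 217–232.

Honda,J. and Takemura,A. (2010) An asymptotically optimal bandit algorithm for bounded support models. *Proc. COLT*.

Huber,P.J. (1965) A robust version of the probability ratio test. *Ann. Math. Statist.*, **36**, 1753–1758.

Jang,K., Jun,K.-S., Kuzborskij,I. and Orabona,F. (2023) Tighter PAC-Bayes bounds through coin-betting. *Proc. COLT*.

Langford,J. (2005) Tutorial on practical prediction theory for classification. *J. Mach. Learn. Res.*, **6**, 273–306.

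Larsson,M., Ramdas,A. and Ruf,J. (2025) The numeraire e-variable and reverse information projection. *Ann. Statist.*, **53**.

Podkopaev,A. and Ramdas,A. (2023) Sequential predictive two-sample and independence testing. *Proc. NeurIPS*.

Ramdas,A. (2026) Log-optimal two-sample testing by betting. arXiv:2611.19062.

Robbins,H. and Siegmund,D. (1974) The expected sample size of some tests of power one. *Ann. Statist.*, **2**, 415–436.

Schuurmans,D. and Greiner,R. (1995) Sequential PAC learning. *Proc. COLT*.

Shi,C., Lu,W. and Song,R. (2020) Breaking the curse of nonregularity with subagging: inference of the mean outcome under optimal treatment regimes. *J. Mach. Learn. Res.*, **21**.

Wang,R. (2026) The certification exponent: instance-optimal sequential certification of policy improvement from history dependent logs. arXiv:2610.24345.

Waudby-Smith,I. and Ramdas,A. (2024) Estimating means of bounded random variables by betting. *J. R. Statist. Soc. B*, **86**, 1–27.

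## A APPENDIX

### A.1 Proof of Theorem 1

For $0\le t<1/2$, $f:\mathbb R^d\to[0,1]$ and $p=t+(1-2t)f$,
$$\frac{p(y|x)}{c_t}=1+\frac{1-2t}{c_t}\big(\varepsilon-|f(x)-y|\big).\tag{A.1}$$
Its mean under $Q$ is at most one whenever $\pi_Q(f)\ge\varepsilon$. For a classifier $f$, it is the factor used in Step 2.

(a) Fix $Q$ and a triple $(k,j,U)$. Call the triple *bad* if $\pi_Q(C_{k,j,U})\ge\varepsilon$. This event is determined at time $n_k$. From that time on, the score times the indicator of badness is a non-negative supermartingale with initial value at most one.

Let $W_n^{\rm bad}$ be the part of $W_n$ contributed by bad triples. Optional stopping for each triple, followed by integration over the prior, gives $E_Q[W_N^{\rm bad};N<\infty]\le1$. By Steps 4 and 5,
$$Q\{N<\infty,\ \pi_Q(\hat C)\ge\varepsilon\}=E_Q\big[W_N^{\rm bad}/W_N;\ N<\infty\big]\le\alpha .$$

(b) Let $K$ be the number of observations with $n_k<i\le n$ that share their slab, at resolution $j$, with another such observation. The factors of the remaining observations are independent under the prior on $U$, with means $p_k(Y_i|X_i)/c_{t_k}$. Each of the $K$ other factors is at least $t_k/c_{t_k}$. Hence
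$$\log W_n\ \ge\ \sum_{n_k<i\le n}\log\frac{p_k(Y_i|X_i)}{c_{t_k}}-K\log\frac1{t_k}-\log\frac{j(j+1)}{\nu_k}.\tag{A.2}$$
For $n=n_k+m$, we have $P(K>0)\le m^2D2^{-j}\le\beta$. By Chebyshev's inequality, the sum is at least $mg-\sqrt{mv/\beta}$ with probability at least $1-\beta$. On both events $W_n\ge1/\alpha$. ∎

### A.2 Two lemmas

**LEMMA 1.** *The number $\tau$ is well defined, and $\limsup_{\varepsilon'\uparrow\varepsilon}\tau(\varepsilon')\le\tau(\varepsilon)$. There is a law $Q^*$ with Bayes error $\varepsilon$ such that $P\ll Q^*$ and*
$$\frac{dP}{dQ^*}=w^*(x,y):=\frac{\eta_\tau(y|x)}{c_\tau}.$$
*Under $Q^*$ the two labels are equally likely at each $x\in\mathcal B$. The maximum in (2) is attained at $\tau$, the minimum in Theorem 2 is attained at $Q^*$, and the two values agree.*

*Proof.* The ratio $a/b$ is continuous and non-increasing on $(0,1/2]$. It tends to $\omega$ at 0 and equals $\pi^*/(1-\pi^*)<\varepsilon/(1-\varepsilon)$ at $1/2$. If $a(t)/b(t)<1$, then $P(\xi<t)>0$, so $b$ is strictly increasing on $[t,1/2]$. This gives existence and uniqueness of the root when $\omega>\varepsilon/(1-\varepsilon)$.

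For every $t>\tau$ we have $a(t)/b(t)<\varepsilon/(1-\varepsilon)$. When $\tau=0$ this follows from $a(t)\le\omega<1<b(t)$. The inequality persists when $\varepsilon$ is lowered slightly, which proves the assertion about $\tau(\varepsilon')$.

We specify $Q^*$ by its densities with respect to $P_X$ on the two labels $1-y^*(x)$ and $y^*(x)$.

*Case $\tau>0$.* Take the densities to be, respectively,
$$c_\tau\min\Big(\frac\xi\tau,1\Big)\quad\text{and}\quad c_\tau\max\Big(\frac{1-\xi}{1-\tau},1\Big).$$
The identity $\tau a(\tau)+(1-\tau)b(\tau)=1$ and the equation for $\tau$ give $a(\tau)=\varepsilon/c_\tau$ and $b(\tau)=(1-\varepsilon)/c_\tau$. The two densities therefore integrate to $\varepsilon$ and $1-\varepsilon$.

*Case $\tau=0$.* Give the label $y^*$ density $1-\varepsilon$. Give the other label density $1-\varepsilon$ where $\xi>0$, and density $\{\varepsilon-\omega(1-\varepsilon)\}/(1-\omega)$ where $\xi=0$. The last number lies in $[0,1-\varepsilon]$. The masses of the labels $1-y^*$ and $y^*$ are again $\varepsilon$ and $1-\varepsilon$.

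In both cases the density on $1-y^*$ never exceeds that on $y^*$, and the two agree on $\mathcal B$. Hence the Bayes error is $\varepsilon$. Dividing $\xi$ and $1-\xi$ by these densities gives $w^*$.

Now let $Q$ have Bayes error at least $\varepsilon$, let $p$ take values in $[t,1-t]$, and put $w=p(y|x)/c_t$. By (A.1), $E_Qw\le1$; for $t=1/2$ we simply have $w=1$. Jensen's inequality gives
$$E_P\log w\le\mathrm{KL}(P\|Q).\tag{A.3}$$
Equality holds for $w=w^*$ and $Q=Q^*$, which proves both extremal statements. Finally, $I>0$ because $Q^*\ne P$. ∎

**LEMMA 2.** *Suppose that $\mathrm{KL}(P\|Q)<\infty$, and put $\Lambda_n=\sum_{i\le n}\log(dP/dQ)(Z_i)$. If an event $F$ is determined by $Z_1,\dots,Z_n$ and the auxiliary random numbers, then for every $x$,*
$$P(F)\le e^xQ(F)+P(\Lambda_n>x).\tag{A.4}$$
*If $Q(N<\infty)\le\alpha$, then $E_PN\ge L/\mathrm{KL}(P\|Q)$.*

*Proof.* For (A.4), split $F$ according to whether $\Lambda_n\le x$. For the second claim we may assume that $E_PN<\infty$. Wald's identity and Jensen's inequality give
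$$\mathrm{KL}(P\|Q)\,E_PN=E_P\Lambda_N\ge-\log E_Pe^{-\Lambda_N}\ge-\log Q(N<\infty)\ge L.\qquad∎$$

### A.3 Proof of Theorem 2

The identity for $I$ is part of Lemma 1.

(a) Every classifier has error at least $\varepsilon$ under $Q^*$, so validity implies $Q^*(N<\infty)\le\alpha$. Lemma 2 gives the bound on the mean. For the bound in probability, apply (A.4) with $n=\lfloor(1-\delta)L/I\rfloor$, $F=\{N\le n\}$ and $x=(1-\delta/2)L$, and use the law of large numbers.

(b) We first show that collisions are negligible. Take $j=\lceil2\log_2n\rceil$ and fix $A>0$. The slabs with probability greater than $A2^{-j}$ have total width at most $1/A$. By (A2), their total probability is at most some $r(A)$, independent of $j$, with $r(A)\to0$ as $A\to\infty$. Thus $EK/n\le r(A)+A/n$, and
$$K=o_P(n).\tag{A.5}$$

Fix $0<\delta<I/2$. For $\tau<t<1/2$ we have $c_t\le c_\tau$ and
$$t+(1-2t)f^*(y|x)\ \ge\ \frac{1-2t}{1-2\tau}\,\eta_\tau(y|x).$$
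Choose a rational $t$ close to $\tau$, and approximate $f^*$ in $L^1(P_X)$ by a rational step function. Since the logarithm is Lipschitz on $[t,1]$, this gives a candidate $k$ with
$$E\log\{p_k(Y|X)/c_{t_k}\}\ge I-\delta.$$
By (A.2) and (A.5), $\log W_n\ge n(I-\delta)-o_P(n)$. Hence $P\{N\le\lceil L/(I-2\delta)\rceil\}\to1$. Together with (a), this proves convergence in probability.

For the mean, choose a $\{0,1\}$-valued step function in the universal list with error $\pi<\varepsilon$. Its log score has drift
$$(1-\pi)\log(1-t)+\pi\log t-\log c_t .$$
At $t=1/2$ this vanishes and has derivative $4(\pi-\varepsilon)<0$. It is therefore positive for some rational $t<1/2$.

The score of this candidate does not depend on $j$ or $U$. Thus $N$ is at most the time at which a fixed random walk, with bounded steps and positive drift, first exceeds $L+\log(1/\nu_k)$. Hoeffding's inequality gives constants $A,c>0$ with $P(N>n)\le e^{-cn}$ for all $n\ge AL$ and $L\ge1$. So $N/L$ is uniformly integrable. ∎

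### A.4 Proof of Theorem 3

(a) Take $f=y^*$ in (A.1). The expected log factor is maximized at the point $t_0\in(0,1/2)$ given by
$$\frac{t_0}{1-t_0}=\frac{\pi^*(1-\varepsilon)}{\varepsilon(1-\pi^*)},$$
and the maximum is $\mathrm{kl}(\pi^*,\varepsilon)$. Call the corresponding factor $w_0$. By (A.3), $I\ge\mathrm{kl}(\pi^*,\varepsilon)$. If $P_X(\mathcal B)=0$, then $f^*=y^*$ almost surely, and equality follows.

Conversely, suppose that equality holds. Then
$$0=E_P\log(w_0/w^*)\le\log E_P(w_0/w^*)\le\log E_{Q^*}w_0\le0,$$
so $w_0=w^*$ almost surely under $P$. On $\mathcal B$ both labels have positive probability. If $P_X(\mathcal B)>0$, summing over the two labels gives $1/c_{t_0}=1/c_\tau$, and hence $t_0=\tau$. But then $\eta\in\{\tau,1-\tau\}$ almost surely on $\mathcal B$, a contradiction.

(b) Let $G$ be a classifier, put $\pi=\pi_P(G)\ge\pi^*$, and let $\varepsilon\le\varepsilon'<1/2$. If $\pi\ge\varepsilon'$, set $Q_G=P$. Otherwise obtain $Q_G$ by reweighting $P$ by $\varepsilon'/\pi$ where $G$ is wrong, and by $(1-\varepsilon')/(1-\pi)$ where it is right. In either case
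$$\pi_{Q_G}(G)\ge\varepsilon',\qquad \mathrm{KL}(P\|Q_G)\le\mathrm{kl}(\pi^*,\varepsilon'),\qquad \Big|\log\frac{dQ_G}{dP}\Big|\le\log\frac1{\pi^*}.$$
Taking $\varepsilon'=\varepsilon$ in Lemma 2 proves the first claim.

For the second, take a small $\delta>0$ and $\varepsilon'=\varepsilon+\delta/\pi^*$. Any classifier that differs from $G$ on a set of $P_X$-probability at most $\delta$ has $Q_G$-error at least $\varepsilon$. Put
$$n=\lfloor L/\{\mathrm{kl}(\pi^*,\varepsilon')+2\delta\}\rfloor.$$
Validity, (A.4) and Hoeffding's inequality give
$$P\{N\le n,\ P_X(\hat C\ne G)\le\delta\}\le e^{-\delta n}+e^{-cn},$$
where $c>0$ depends only on $\delta$ and $\pi^*$. Summing over the $e^{o(L)}$ classifiers in the definition of regularity shows that $P(N\le n)\to0$. Now let $\delta\to0$. ∎

### A.5 Proof of Theorem 4

(a) Put $\pi^\circ=\pi_P(f^*)$, $\lambda=(1-2\tau)/c_\tau>0$ and $R=Q^*(\,\cdot\mid X\in\mathcal B)$. Every function with values in $[0,1]$ has error $1/2$ under $R$. Fix $\delta>0$. For small $s$ of either sign, define
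$$\pi_1=\pi^\circ+\delta\,\mathrm{sign}(s),\qquad u=s\,\frac{\varepsilon-\pi_1}{1/2-\varepsilon},\qquad Q_s=(1-s-u)Q^*+sP+uR .$$
Both $P$ and $R$ have bounded densities with respect to $Q^*$, so $Q_s$ is a probability law for small $|s|$. For every classifier $C$,
$$\pi_{Q_s}(C)\ge(1-s-u)\varepsilon+s\,\pi_P(C)+u/2=\varepsilon+s\{\pi_P(C)-\pi_1\}.$$

By (A.1), $E_Pw^*=1+\lambda(\varepsilon-\pi^\circ)$ and
$$E_P(dR/dQ^*)=E_Rw^*=1-\lambda(1/2-\varepsilon).$$
Expanding the logarithm of $dQ_s/dQ^*$ gives
$$\mathrm{KL}(P\|Q_s)=I-s\lambda(\varepsilon-\pi^\circ)+u\lambda(1/2-\varepsilon)+O(s^2)=I-|s|\lambda\delta+O(s^2).$$

Fix $s$ and $J$ with $\mathrm{KL}(P\|Q_s)<J<I$, and put $n=\lfloor L/J\rfloor$. The event $\{N\le n,\ s(\pi_P(\hat C)-\pi_1)\ge0\}$ has $Q_s$-probability at most $\alpha$. By (A.4), its $P$-probability tends to zero. Efficiency gives $P(N\le n)\to1$. Using both signs of $s$ proves the convergence. The comparison with $\pi^*$ follows from
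$$\pi^\circ-\pi^*=E\big(|2\eta-1|\,|f^*-y^*|\big).$$

(b) Take a small $\mu>0$ and put $\varepsilon'=(\varepsilon-\mu)/(1-\mu)\in(\pi^*,\varepsilon)$. Let $Q'$, $\tau'$ and $I'$ be the objects of Lemma 1 at threshold $\varepsilon'$. Multiplying the constant $c_t$ for this threshold by $1-\mu$ gives $c_t-\mu t$. By (2) and Lemma 1, as $\mu\to0$,
$$I'-\log(1-\mu)=E\log\frac{\eta_{\tau'}(Y|X)}{c_{\tau'}-\mu\tau'}\le I-\log\Big(1-\frac{\mu\tau'}{c_{\tau'}}\Big)\le I+\frac{\mu\tau}{c_\tau}+o(\mu).\tag{A.6}$$

For a small $\delta>0$ put
$$n=\lceil(1+\delta)L/I\rceil,\qquad r=\lceil\gamma(1-\delta)L/I\rceil,\qquad h=\lfloor\mu r/e\rfloor .$$
Here $h\ge1$ for small $\alpha$. Let $T$ be the number of $Z_1,\dots,Z_n$ misclassified by $\hat C$, and let $F=\{N\le n,\ T\ge r\}$. By efficiency it suffices to show that $P(F)\to0$.

For labeled points $z=(z_1,\dots,z_h)$ define
$$Q_z=(1-\mu)Q'+\frac\mu h\sum_{l=1}^h\delta_{z_l},$$
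where $\delta_{z_l}$ is the point mass at $z_l$. A classifier that misclassifies every $z_l$ has $Q_z$-error at least $(1-\mu)\varepsilon'+\mu=\varepsilon$. Validity therefore gives
$$Q_z\{N\le n,\ \hat C\text{ misclassifies }z_1,\dots,z_h\}\le\alpha .$$

Expand the product measure $Q_z^n$, and keep only the terms in which each of the $h$ point masses is used at exactly one position. These terms are indexed by injections $\sigma:\{1,\dots,h\}\to\{1,\dots,n\}$, and each has weight $(\mu/h)^h(1-\mu)^{n-h}$.

Now average over independent $z_l$ with law $Q'$. In each retained term the sample then has law $(Q')^n$, with $z_l=Z_{\sigma(l)}$. The number of injections whose positions are all misclassified is $T(T-1)\cdots(T-h+1)$. Consequently
$$\alpha\ \ge\ (\mu/h)^h(1-\mu)^{n}(r-h)^h\,Q'(F)\ \ge\ (e-\mu)^h(1-\mu)^n\,Q'(F).$$

By (A.4) and the law of large numbers,
$$P(F)\le\exp\big[-L+n\{I'-\log(1-\mu)+\delta\}-h\log(e-\mu)\big]+o(1).$$
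Divide the exponent by $L/I$, let $\alpha\to0$, and then let $\delta\to0$. By (A.6), the limit is at most
$$\mu\,(\tau/c_\tau-\gamma/e)+o(\mu),$$
which is negative for small $\mu$. Fixing first $\mu$ and then $\delta$ small enough gives $P(F)\to0$.

The final assertion is the case $\tau=0$, in which $f^*=\eta$ and $P_X(\mathcal B)=\omega>0$. ∎

### A.6 Proof of Theorem 5

(a) Fix $0<\delta<1/2$ and put $n=\lfloor(1-\delta)L/I\rfloor$. By efficiency and Theorem 4(b), with probability tending to one some member of the list makes at most $\delta n$ errors on $Z_1,\dots,Z_n$. Also with probability tending to one,
$$\prod_{i\le n}\eta(Y_i|X_i)\le e^{-n(H-\delta)}.$$

Condition on the features and the list. At most $M_\alpha e^{nh_2(\delta)}$ label vectors lie within $\delta n$ errors of a member of the list, where $h_2$ is the binary entropy. Hence
$$1-o(1)\le M_\alpha\,e^{-n\{H-\delta-h_2(\delta)\}}.$$
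Take logarithms, divide by $L$, and let $\alpha\to0$ and then $\delta\to0$.

(b) Draw $M=\lfloor e^{\rho L}\rfloor$ independent triples from the prior of the universal list. Run the procedure of Section 2 with the uniform distribution on these triples as its prior. The proof of Theorem 1(a) applies to every realization of the list.

Fix $\delta>0$ with $\rho(I-3\delta)>H+\delta$. Choose a candidate $k$, equal to $(t,f)$, with $0<f<1$ and
$$-E\log f(Y|X)\le H+\delta,\qquad \log\frac{1-t}{c_t}\ge\log\frac1{1-\varepsilon}-\delta .$$
Put $n=\lceil L/(I-3\delta)\rceil$ and $j=\lceil2\log_2n\rceil$.

Call a drawn triple *matching* if it has indices $(k,j)$ and correctly classifies each of the first $n$ observations that is alone in its slab. Given the data, the triples match independently, each with probability
$$q\ \ge\ \frac{\nu_k}{j(j+1)}\prod_{i\le n}f(Y_i|X_i)\ \ge\ e^{-n(H+\delta)-o_P(n)}.$$
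By the choice of $\delta$, $Mq\to\infty$ in probability. Chebyshev's inequality shows that at least $Mq/2$ triples match with probability tending to one.

Each matching triple has score at least $\{(1-t)/c_t\}^n\,t^K$. By (3) and (A.5),
$$\log W_n\ \ge\ n\Big\{\log\frac1{1-\varepsilon}-H-2\delta\Big\}-o_P(n)=n(I-2\delta)-o_P(n).$$
Thus $P(N\le n)\to1$. Since $\delta$ can be arbitrarily small, Theorem 2(a) completes the proof of efficiency. ∎
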